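# CONDITIONAL LOWER BOUNDS FOR MAXIMIZING THE ∞-NORM OVER A POLYTOPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian and Shiau maximize the $\infty$-norm over a polytope in $R^n$ with $2n$ linear programs, and bound the maximum with one. We study how far these methods can be improved for systems with $N$ nonzero coefficients, assuming the strong exponential time hypothesis. Computing the maximum takes time $N^{2-o(1)}$ even for well-conditioned systems in which each inequality involves only four consecutive variables. One linear program of this kind takes nearly linear time, so the method of $2n$ programs is essentially optimal. For general sparse systems, a bound within a factor $N^\gamma$, $0<\gamma<1/2$, takes time $N^{2-2\gamma-o(1)}$. For inequalities in a fixed number $w\ge 8$ of consecutive variables, relative error $\varepsilon=N^{-\beta}$ costs $N^{1\pm o(1)}\min\{N,\varepsilon^{-w/2+O(1)}\}$. Under the nondeterministic form of the hypothesis, the lower bounds persist for deterministic algorithms that can solve well-conditioned linear programs at nearly linear cost.

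AMS Subject Classifications: 68Q17, 90C05, 90C26.

Key Words: Maximum norm, bound tightening, banded linear programs, fine-grained complexity.

## 1. Introduction

Finding the range of each variable in a system of linear inequalities is a routine and expensive step in global optimization [9]. We consider a nonempty bounded set

(1.1) $$X:=\{x\mid x\in R^n,\ Ax\ge b\}$$

and ask only for the number

(1.2) $$\rho(X):=\max_{x\in X}\|x\|_\infty .$$

Mangasarian and Shiau [17] proved that the corresponding problem for a finite $p$-norm is NP-hard, and that result has since been strengthened [4, 15]. We are concerned with their two positive results: $2n$ linear programs give $\rho(X)$, and one linear program with some linear algebra gives an upper bound on it. Since the $2n$ programs share a feasible region, one might hope to solve them together for about the price of one, or at least to get a good bound at that price. We show that, under standard hypotheses, both hopes fail for sparse systems.

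The matrix $A$ has no zero row and is given by its nonzero entries. Their number $N$ is the *size* of the system. The system has *width* $w$ if the variables of each inequality lie among $w$ consecutive ones. It is *$U$-regular* if its data are integers of absolute value at most $U$, $X\subset[-U,U]^n$, and $X$ contains an axis-parallel cube of side $1/U$. A *regular* input comes with such a $U$, and $\tilde O$ hides powers of $\log NU$. All our hard instances have $U=N^{O(1)}$, so their difficulty does not come from long numbers. A *$t$-bound* is a number between $\rho(X)$ and $t\rho(X)$.

Table 1 lists the results. The lower bounds assume the strong exponential time hypothesis (SETH). Under its nondeterministic form (NSETH) they also hold for deterministic algorithms with a nearly linear-cost solver for regular linear programs. Section 2 defines these terms.

| Problem (regular input) | Lower bound on time, up to $N^{o(1)}$ | Method of solution |
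| --- | --- | --- |
| 1. $N^\gamma$-bound, $0<\gamma<1/2$, any width | $N^{2-2\gamma}$ | $O(N^{1-\gamma})$ linear programs, randomized |
| 2. $\rho(X)$ within $1/4$, width 4 | $N^2$ | $2n$ linear programs [17], time $\tilde O(N^2)$ |
| 3. $(1+\varepsilon)$-bound, $\varepsilon=N^{-\beta}$, fixed width $w\ge8$ | $N\min\{N,\varepsilon^{-(w-7)/2}\}$ | Time $\tilde O(N\min\{N,\varepsilon^{-(w-2)/2}\})$ |

Table 1. Cost of computing or bounding $\rho(X)$, assuming SETH.

The closest earlier results known to us concern the largest inner product between two lists of vectors. That problem becomes an instance of (1.2) on taking a point $z$ in the convex hull of one list and a coordinate $g\cdot z$ for each $g$ in the other. Chen [6] proved it quadratically hard under SETH in dimension $2^{O(\log^*N)}$, which gives systems of slowly growing but unbounded width. Abboud, Rubinstein and Williams [1] and Chen [6] excluded factors $N^{o(1)}$ in time $N^{2-\delta}$. For (1.2) we bring the width down to four, and we obtain an explicit tradeoff for every approximation exponent below $1/2$. SETH bounds are also known for many maximum flows in one network [16]. Hardness at constant width contrasts with the diameter of a graph, which takes almost linear time for each fixed treewidth [2].

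Several tools are borrowed. The splitting of a formula is due to Williams [19]. The buckets of Section 3 are those of Kautz and Singleton [14], used to estimate single coordinates as in [18]. The folds of Section 4 are the reflections of Ben-Tal and Nemirovski [3] and Kaibel and Pashkovich [13], and a similar telescoping of the square appears in [20]. What we add there is a displacement of the fold points which makes one scalar test orthogonality. Section 5 uses Dudley's approximation of convex bodies [8].

Only row 2 of the table is tight. We leave open the gaps in rows 1 and 3, and the cost of row 2 for width three. Sections 3, 4 and 5 treat the three rows in order.

## 2. The hypotheses and the cost of a linear program

We use SETH [11] through the following consequence of the sparsification lemma [12]. For every $\delta>0$ there is a $\Delta$ such that satisfiability of CNF formulas with $\nu$ variables and $d\le\Delta\nu$ clauses cannot be decided in time $O(2^{(1-\delta)\nu})$. NSETH [5] gives the same statement for nondeterministic algorithms that accept the unsatisfiable formulas. Our reductions are deterministic, so if SETH is assumed for randomized algorithms, the SETH conclusions cover those too.

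Split the variables of a formula into two parts. To each assignment of a part attach the 0-1 vector marking the clauses which it does not satisfy. This gives lists $\mathcal G,\mathcal H$ of vectors in $\{0,1\}^d$, indexed by the assignments, and [19]

(2.1) $$\text{the formula is satisfiable}\iff g\cdot h=0\ \text{ for some } g\in\mathcal G,\ h\in\mathcal H .$$

An *LP machine* is a deterministic algorithm with one extra operation. It may submit any $V$-regular system of any size $S$, with an integer objective $f$, $\|f\|_\infty\le V$. It receives a feasible point, with dyadic coordinates of $O(\log SV)$ bits, which maximizes $f\cdot x$ to within $1/V$. The call costs $S\log SV$. The machine must be correct for all valid replies. The submitted systems need not resemble the input.

For fixed width this charge is realistic. Dong, Lee and Ye [7, Theorem 1.1] treat programs with $S$ bounded variables and independent equations. Given a tree decomposition of width $\tau$ of the graph joining equations that share a variable, their expected time is $S\tau^2$ times logarithmic factors in $S$, the accuracy, and the ratio of outer to inner radius. To apply this, sort our inequalities by their first variable, give each a slack and private copies of its variables, and chain the copies by equations. Then $\tau=O(w)$, so a regular program of fixed width takes nearly linear time.

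**2.1 Lemma.** An LP machine can be simulated nondeterministically with polylogarithmic overhead, so that some branch finishes and every finishing branch has used only valid replies.

*Proof.* Consider a call with constraints $Ax\ge b$. For every $u\ge0$ the optimum is at most

$$\phi(u):=V\|A^Tu+f\|_1-b\cdot u .$$

Guess $x$ and $u\ge0$ with $O(\log SV)$ bits per entry, and check that $Ax\ge b$ and $\phi(u)\le f\cdot x+1/V$. Any $x$ which passes is a valid reply.

To see that a passing pair exists, shrink the inscribed cube towards an optimal point by the factor $1/(8SV^3)$. The small cube contains a short dyadic point, whose value is within $1/(4V)$ of the optimum. At the center $x^0$ of the original cube every slack is at least $1/(2V)$. An optimal dual vector satisfies $u\cdot(Ax^0-b)\le2SV^2$, so $\|u\|_1\le4SV^3$. Rounding its entries to within $1/(4SV^3)$ changes $\phi$ by at most $1/(2V)$. □

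It therefore suffices to give deterministic reductions from satisfiability. A fast algorithm then contradicts SETH, and a fast LP machine contradicts NSETH.

Our constructions contain equations, written as pairs of inequalities. The next lemma makes them regular. Call the bound $\rho(X)\le r$ *$V$-certified* if each inequality $\pm x_i\le r$, or a stronger one, is a sum of constraints with multipliers in $[0,V]$.

**2.2 Lemma.** Let $X$ be nonempty, with size and integer data bounded by $V$, and with upper and lower bounds on all variables among its constraints. Let $X'$ result from relaxing every inequality by $\eta:=1/(2V^2)$ and clearing denominators. Then $X'\supset X$ is $V^{O(1)}$-regular and has the same size and width. If $\rho(X)\le r$ is $V$-certified, then $\rho(X')\le r+\frac12$.

*Proof.* Each original row has 1-norm at most $V^2$. So $X'$ contains the cube of side $\eta/V^2$ about any point of $X$, and the bounds on the variables give an outer cube. A sum of at most $V$ constraints with multipliers at most $V$ is relaxed by at most $V^2\eta=\frac12$. □

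## 3. Bounding $\max_{x\in X}\|x\|_\infty$

The bound of [17, Theorem 2.1] comes with no guaranteed ratio. It also uses the matrix $(A^TA)^{-1}A^T$, which is generally dense. The following result limits every bound whose whole cost is subquadratic. In particular, under SETH, nearly linear time cannot guarantee the ratio $N^{0.49}$.

**3.1 Theorem.** Let $0<\gamma<1/2$ and $\delta>0$. Under SETH no algorithm, and under NSETH no LP machine, computes an $N^\gamma$-bound for all regular systems in time $\tilde O(N^{2-2\gamma-\delta})$.

*Proof.* Fix $\alpha\in(\gamma,\frac12)$ with $\alpha-\gamma\le\delta/4$. Given a formula with $\nu$ large, put

$$k:=\lceil\nu/(2-2\alpha)\rceil,\quad M:=2^k,\quad s:=\lceil\alpha k\rceil,\quad q:=2^s,\quad r:=\lceil k/s\rceil=O(1).$$

Split off $k$ variables, so that $\mathcal G$ is indexed by $F_2^k$ and $|\mathcal H|\le M^{1-2\alpha}$. Using an injective $F_2$-linear map on the indices, assign to each $g$ a polynomial $P_g$ of degree less than $r$ over the field $F_q$. For $u,v\in F_q$, the *bucket* $(u,v)$ consists of the $g$ with $P_g(u)=v$. Each $g$ lies in $q$ buckets, and two members of the list share at most $r-1$ buckets.

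Write $g_0:=1$. Take variables $x_g\ge0$ and $\lambda_{uvh}\ge0$ with $\sum_gx_g\le q$, and for every bucket impose

(3.1) $$z_{uvj}=\sum_{g:\,P_g(u)=v}g_jx_g\qquad(0\le j\le d),$$

(3.2) $$\sum_h\lambda_{uvh}=z_{uv0},\qquad z_{uvj}+\sum_hh_j\lambda_{uvh}\le z_{uv0}\qquad(1\le j\le d).$$

The constraints (3.2) have size $O(dq^2|\mathcal H|)=O(dM)$. The equations (3.1) are too long to write directly. With the character $\chi:=(-1)^{\mathrm{Tr}}$ of $F_q$ they read

$$q\,z_{uvj}=\sum_{a\in F_q}\chi(av)\sum_g\chi(aP_g(u))\,g_jx_g .$$

Since $\mathrm{Tr}(aP_g(u))$ is linear in the index of $g$, each inner sum is an entry of the Walsh-Hadamard transform of $(g_jx_g)_g$. For fixed $u$ and $j$, the outer sums form a transform of length $q$. Use the fast transform, with one variable and one short equation for each intermediate value. This imposes (3.1) in size $O(d(Mk+q^2s))$.

Every variable other than the $x_g$ is at most $q^2$ in absolute value. Store each of these divided by $q^2$, and confine it to $[-1,1]$. Add also the redundant bounds $x_g\le q$. The resulting set $X$ contains the origin, has size $N=O(\nu^2M)$, and is constructed in time $M\nu^{O(1)}$.

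Suppose $g\cdot h=0$. Put $x_g=q$, put $\lambda_{uvh}=q$ in the buckets containing $g$, and let all other $x$ and $\lambda$ vanish. Since $g_j+h_j\le1$ for $j\ge1$, this is feasible. Hence $\rho(X)\ge q$.

Suppose instead that no pair is orthogonal. Fix $g$ and a bucket containing it, and let $J:=\{j\ge1\mid g_j=1\}$. Add the inequalities (3.2) over $j\in J$. Since $z_{uvj}\ge x_g$ for these $j$, and $g\cdot h\ge1$ for all $h$, we get

$$|J|\,x_g+z_{uv0}\le|J|\,z_{uv0}.$$

As $z_{uv0}\ge x_g$, it follows that $x_g\le d\,(z_{uv0}-x_g)$. Adding over the $q$ buckets of $g$ gives

$$q\,x_g\le d(r-1)\sum_{g'\ne g}x_{g'}\le d(r-1)q .$$

Thus $\rho(X)\le dr$. We have only added constraints, and the multipliers, including those of the transform equations, are $M^{O(1)}$.

Lemma 2.2 gives a regular system whose value is at least $q\ge M^\alpha$ in the first case and at most $dr+\frac12$ in the second. Since $\alpha>\gamma$, an $N^\gamma$-bound separates these cases for large $\nu$. The supposed method would find one in time

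$$M^{2-2\alpha-\delta/2}\nu^{O(1)}\le2^{(1-\delta/4)\nu}\nu^{O(1)}.$$

Both this exponent and that of the construction are below $\nu$ by a constant factor independent of $\Delta$. By (2.1) and Lemma 2.1 this contradicts the respective hypothesis. □

For comparison we record an elementary randomized method.

**3.2 Proposition.** For an integer $t\ge1$, the values of $2\lceil n/t\rceil$ linear programs over $X$ give a $t$-bound with probability at least $\frac12$.

*Proof.* Divide the coordinates into $\lceil n/t\rceil$ groups of at most $t$ and give them independent random signs. Maximize the signed sum of each group, and its negative. No value exceeds $t\rho(X)$. Now fix $x\in X$ and $i$ with $|x_i|=\rho(X)$. Whatever the other signs are, one of the two signs of $x_i$ gives its group a sum of absolute value at least $|x_i|$. So the largest value is a $t$-bound with probability at least $\frac12$. □

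## 4. $\max_{x\in X}\|x\|_\infty$ for width four

It is convenient to describe narrow systems as programs on real *registers*. A step replaces the content of one register by any number satisfying a bounded number of linear inequalities in that number and the current contents. A program may also require the current contents to satisfy linear constraints.

**4.1 Lemma.** For fixed $r$, the runs of a program with $r$ registers and $L$ steps and requirements are the solutions of a system of width $r+1$ and size $O(L)$.

*Proof.* For each step list a new variable for every register, always in the same order. An unchanged register is equated with the variable $r$ places earlier. For the changed register, the $r$ preceding variables hold the current contents of all registers. □

Call a sequence of integers $c=(c_0,\dots,c_k)$ *admissible* if $c_j\ge\sum_{i>j}c_i$ for $1\le j\le k$. Put

$$T(c):=\{c_0\pm c_1\pm\dots\pm c_k\}.$$

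The *fold* along $c$ with mass $\pi\ge0$ and input $y_0$ consists of the constraints and the cost

(4.1) $$y_{j+1}\ge|y_j-c_j\pi|\quad(0\le j<k),\qquad \mathrm{cost}:=\sum_{j=0}^k(2c_jy_j-c_j^2\pi).$$

A program performs a fold in $O(k)$ steps. It keeps the successive $y_j$ in a register $y$ and adds the terms of the cost to a register $\sigma$.

**4.2 Lemma.** Let $c$ be admissible.

(i) If $\theta\in T(c)$, every solution of (4.1) satisfies $2\theta y_0-\theta^2\pi\le\mathrm{cost}$.

(ii) For every real $\theta$ there is a solution, called *canonical*, with $y_0=\pi\theta$ and
$$\mathrm{cost}=\pi\big(\theta^2-\mathrm{dist}(\theta,T(c))^2\big).$$
If $|\theta|$ and all $|c_j|$ are at most $W$, then $|y_j|\le2W\pi$ in this solution, and all partial sums of its cost are at most $4W^2\pi$ in absolute value.

*Proof.* Put $t_0:=\theta$ and $t_{j+1}:=|t_j-c_j|$ for $0\le j\le k$. Unwinding gives $\theta=c_0\pm c_1\pm\dots\pm c_k\pm t_{k+1}$ for some signs, so $t_{k+1}\ge\mathrm{dist}(\theta,T(c))$. If $\theta=c_0+\sum_{i\ge1}a_ic_i$ with $a_i=\pm1$, admissibility and induction give $t_j=|\sum_{i\ge j}a_ic_i|$ for $j\ge1$, so $t_{k+1}=0$. As $t_{k+1}$ is a 1-Lipschitz function of $\theta$, we conclude that $t_{k+1}=\mathrm{dist}(\theta,T(c))$ for all $\theta$.

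For (i) use the identity

$$2t_jy_j-t_j^2\pi=(2c_jy_j-c_j^2\pi)+\big[2(t_j-c_j)(y_j-c_j\pi)-t_{j+1}^2\pi\big].$$

For $j<k$ the bracket is at most $2t_{j+1}y_{j+1}-t_{j+1}^2\pi$, by one of the two linear inequalities in (4.1) multiplied by $2t_{j+1}$. For $j=k$ it vanishes. Adding over $j$ proves (i).

For (ii) take $y_j:=\pi t_j$. The $j$th term of the cost is then $\pi(t_j^2-t_{j+1}^2)$, so the sums telescope. Finally $t_1\le2W$, and $t_{j+1}\le\max\{t_j,c_j\}$ for $j\ge1$. □

A fold thus compares its input with exponentially many tangents of a parabola. We now arrange that a missing tangent signals an orthogonal pair. Let $K=2^l$ be the least power of two with $K\ge\max\{d,2\}$. For $g\in\{0,1\}^d$ put

$$C_j:=2^{d+1-j}K,\qquad\theta_g:=\sum_{j=1}^d(2g_j-1)C_j .$$

For $h\in\{0,1\}^d$ define

(4.2) $$c^h:=\big(\|h\|_1-K-1,\ \ C_1+h_1,\dots,C_d+h_d,\ \ K/2,\ K/4,\dots,1\big).$$

**4.3 Lemma.** The sequence $c^h$ is admissible, and $\theta_g\in T(c^h)$ if and only if $g\cdot h\ne0$.

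*Proof.* The entries after $C_j+h_j$ add up to at most $(C_j-2K)+d+(K-1)<C_j$. The last $l$ entries are successive halves. So $c^h$ is admissible.

The signed sums of the last $l$ entries are the odd integers of absolute value less than $K$. Writing the other signs as $2g'_j-1$, we find

$$T(c^h)=\{\theta_{g'}+2(g'\cdot h-i)\mid g'\in\{0,1\}^d,\ 1\le i\le K\}.$$

The second summand has absolute value at most $2K$, while the numbers $\theta_{g'}$ are at least $4K$ apart. Hence $\theta_g$ belongs to this set exactly when $g\cdot h\in\{1,\dots,K\}$. □

**4.4 Example.** For $d=1$ the vectors $g=0$ and $g=1$ are encoded by $-4$ and $4$. For $h=1$ we have $c^h=(-2,5,1)$ and $T(c^h)=\{-8,-6,2,4\}$. The orthogonal vector $g=0$ is the one whose code is missing.

**4.5 Theorem.** Let $\delta>0$. Under SETH no algorithm, and under NSETH no LP machine, computes a number between $\rho(X)$ and $\rho(X)+\frac14$ for all regular systems of width four in time $\tilde O(N^{2-\delta})$. This holds even when $N=O(n)$.

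*Proof.* Assume $\nu$ is even and split the formula equally, so that both lists have length $M:=2^{\nu/2}$. Put $W:=2^{d+1}K$ and $R:=4MW^2$. All $\theta_g$ and all entries of (4.2) lie in $[-W,W]$. Consider the following program on registers $z,y,\sigma$.

(i) Start with $y=\sigma=0$ and $z$ arbitrary.

(ii) For each $h\in\mathcal H$: set $y\leftarrow z$ and fold along $c^h$ with mass 1, adding the cost to $\sigma$.

(iii) For each $g\in\mathcal G$: replace $y$ by any number at most $R+M(2\theta_gz-\theta_g^2)-\sigma$.

Call the values chosen in (iii) *probes*. Confine the probes to $[-R,R+1]$ and all other variables to $[-R,R]$. By Lemma 4.1 this is a system of width four, with $n$ and $N$ both of order $Md$.

Fix $g\in\mathcal G$, take $z=\theta_g$, and use canonical folds. By Lemma 4.2(ii) the bounds hold throughout (ii), and at its end

$$\sigma=M\theta_g^2-E,\qquad E:=\sum_{h\in\mathcal H}\mathrm{dist}(\theta_g,T(c^h))^2 .$$

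The limit in (iii) for the probe of $g'$ is then

$$R-M(\theta_g-\theta_{g'})^2+E\ \ge\ 0 .$$

Hence $X$ is nonempty. If $g$ is orthogonal to some $h$, then $E\ge1$ by Lemma 4.3 and integrality. The probe of $g$ can then equal $R+1$, so $\rho(X)\ge R+1$.

If no pair is orthogonal, then $\theta_g\in T(c^h)$ for all $g$ and $h$. Adding Lemma 4.2(i) over $h$ gives $M(2\theta_gz-\theta_g^2)\le\sigma$ in every run. So every probe is at most $R$, and $\rho(X)\le R$. This derivation is a sum of constraints. The multipliers are $O(W)$ on the constraints for $y$, at most 1 on those for $\sigma$, and at most $2MW$ on the equations copying $z$.

Lemma 2.2 now gives a $2^{O(\nu)}$-regular system of width four. Its value is at least $R+1$ if the formula is satisfiable, and at most $R+\frac12$ otherwise. The supposed method would tell which in time $2^{(1-\delta/2)\nu}\nu^{O(1)}$, after a construction taking time $2^{\nu/2}\nu^{O(1)}$. □

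On these systems the $2n$ programs of [17, Proposition 3.1] cost $\tilde O(n^2)$ in all. Under NSETH, therefore, no deterministic reformulation by regular linear programs saves a factor $n^\delta$ in total work.

## 5. The price of accuracy for fixed width

The relative gap in Theorem 4.5 is a very small power of $N$. We now determine, up to an additive constant in $w$, how the cost depends on the relative error. For the lower bound we spread an assignment over several registers and replace the sum over $\mathcal H$ by a convex combination.

**5.1 Theorem.** Fix $w\ge8$, $\beta>0$ and $\delta>0$, and put $\alpha:=\min\{1,\beta(w-7)/2\}$. Under SETH no algorithm, and under NSETH no LP machine, computes a $(1+N^{-\beta})$-bound for all regular systems of width $w$ in time $\tilde O(N^{1+\alpha-\delta})$.

*Proof.* Put

$$D:=w-7,\qquad M:=2^{\nu/(1+\alpha)},\qquad s:=\Big\lfloor\frac{\alpha\nu}{(1+\alpha)D}\Big\rfloor .$$

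Call $sD$ variables of the formula *outer*, and arrange them in $D$ blocks of $s$. Call the others *inner*. There are at most $M^\alpha$ outer and $O(M)$ inner assignments. With $C_j:=2^{s+3-j}$, encode an outer assignment $g\in\{\pm1\}^{D\times s}$ by the vector $\theta_g\in R^D$ with entries $\theta_{gi}:=\sum_jg_{ij}C_j$.

To an inner assignment $h$ and a clause attach a list. If $h$ satisfies the clause, the list contains only the constant literal "true". Otherwise it contains the outer literals of the clause. Discard every $h$ which has an empty list. If none remains, the formula is unsatisfiable and we stop.

For a literal $\ell$ and a block $i$, let $c^{\ell i}:=(0,C_1,\dots,C_s,2)$, with one exception. If $\ell$ is the literal $g_{ij}=a$ on a variable of block $i$, replace $c_0$ by $-a$ and $c_j$ by $C_j+1$. All these sequences are admissible.

The set $T(c^{\ell i})$ consists of the numbers $\theta_{g'i}\pm2$, or in the exceptional case $\theta_{g'i}+(g'_{ij}-a)\pm2$. Distinct values of $\theta_{g'i}$ are at least 16 apart. So the distance $e$ from $\theta_{gi}$ to this set is 0 if $\ell$ belongs to block $i$ and is false under $g$, and is 2 otherwise. In both cases $\theta_{gi}+e$ and $\theta_{gi}-e$ lie in the set. Averaging Lemma 4.2(i) at these two points gives

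(5.1) $$2\theta_{gi}y_0-\theta_{gi}^2\pi-\mathrm{cost}\le e^2\pi ,$$

with equality for the canonical fold at $\theta_{gi}$.

Put $W:=2^{s+3}$ and $R:=4dDW^2$. Use the $D+6$ registers $z_1,\dots,z_D,y,\sigma,\pi,\kappa,\lambda,\mu$, all initially zero, in the following program.

(i) For each remaining $h$: choose $\lambda\ge0$, add it to $\mu$, and perform (ii) for each clause. After the last $h$, require $\mu=1$ and go to (iv).

(ii) Set $\kappa\leftarrow0$. For each $\ell$ in the list: choose $\pi\ge0$, add it to $\kappa$, and perform (iii). After the last $\ell$, require $\kappa=\lambda$.

(iii) For each block $i$: choose $y$ freely, add it to $z_i$, and fold along $c^{\ell i}$ with mass $\pi$, adding the cost to $\sigma$.

(iv) For each outer $g$: replace $y$ by a probe at most $R+G_g-4(dD-1)$, where $G_g:=2\theta_g\cdot z-d\|\theta_g\|_2^2-\sigma$.

Bound the variables as in Theorem 4.5. The system has width $D+7=w$ and size at most $M\nu^{O(1)}$.

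In any run the masses chosen in (ii) add up to $d$. Adding (5.1) over all folds therefore gives

(5.2) $$G_g\le4dD-4\,(\text{total mass of the literals false under }g).$$

If the formula is unsatisfiable, then for each $g$ and $h$ some list has only false literals. The mass in (5.2) is then at least the sum of the values of $\lambda$, which is 1. So every probe is at most $R$, and $\rho(X)\le R$. Again this is a sum of constraints, with multipliers $(\nu W)^{O(1)}$.

Next take any $g$ and any remaining $h$. Give $h$ the weight $\lambda=1$, give mass 1 to one literal in each of its lists, and let all other weights and masses vanish. Use canonical folds at the entries of $\theta_g$. By Lemma 4.2(ii) the bounds hold before (iv). We have $z=d\theta_g$, equality in (5.2), and

$$G_{g'}=G_g-d\|\theta_g-\theta_{g'}\|_2^2\ge4dD-4d-R .$$

So all probes can equal $-R$, and $X$ is nonempty. If $(g,h)$ satisfies the formula, choose true literals. Then $G_g=4dD$, and the probe of $g$ can equal $R+1$.

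Since $4^s\le M^{2\alpha/D}\le M^\beta$, we have $R=O(\nu M^\beta)$. By repeating an inequality we may arrange that $N^\beta>2R+1$, while still $N\le M\nu^{O(1)}$. Apply Lemma 2.2. A $(1+N^{-\beta})$-bound separates values at most $R+\frac12$ from values at least $R+1$. The supposed method would thus decide satisfiability in time $(M+M^{1+\alpha-\delta})\nu^{O(1)}$. As $M^{1+\alpha}=2^\nu$, this is a contradiction. □

We finish by showing that the coefficient $\frac12$ of $w$ cannot be increased. We use two consequences of the ellipsoid method [10, Chapter 4]. Let $D$ be fixed, and let $Q\subset[-U,U]^D$ be a convex body which contains a cube of side $1/U$ and has a weak linear optimization oracle. Then polylogarithmically many calls and operations suffice for each of the following tasks:

(a) to find affine coordinates in which $B\subset Q\subset\Gamma B$, where $B$ is the Euclidean unit ball and $\Gamma$ depends only on $D$;

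(b) to find, to prescribed accuracy, the point of $Q$ nearest to a given point.

The next lemma is Dudley's construction [8] in this setting.

**5.2 Lemma.** For such a $Q$ and small $\xi>0$, put $\Lambda:=\lceil\xi^{-(D-1)/2}\rceil$. With $\Lambda$ times polylogarithmically many calls and operations, one can find $O(\Lambda)$ inequalities with integer data of $O(\log(U/\xi))$ bits whose solution set $Q'$ satisfies, for some $o\in Q$,

(5.3) $$Q\subset Q'\subset o+(1+O(\xi))(Q-o).$$

*Proof.* Work in the coordinates (a), with $o=0$. For $p$ on the boundary of $[-\Gamma-1,\Gamma+1]^D$, let $q(p)$ be the nearest point of $Q$ and $u(p)$ the unit vector along $p-q(p)$. The maps $q(p)$ and $p-q(p)$ are nonexpansive and $\|p-q(p)\|_2\ge1$, so $u$ is 2-Lipschitz.

Take a $\sqrt\xi$-net of $O(\Lambda)$ points $p'$ on this boundary. For each, write $q':=q(p')$ and $u':=u(p')$. By (b), compute the supporting inequality $u'\cdot z\le u'\cdot q'$ with errors $O(\xi)$, raising its right side by $O(\xi)$ so that it stays valid on $Q$. The change of coordinates and its inverse have norm $O(U)$, so these errors leave room for the stated rounding in the original coordinates.

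Let $z\in Q'\setminus Q$, and write $z=q+\tau u$ with $q$ its nearest point in $Q$, $u$ a unit vector and $\tau>0$. The ray from $q$ along $u$ meets the boundary of the cube at a point $p$ with $q(p)=q$ and $u(p)=u$. Choose $p'$ within $\sqrt\xi$ of $p$. The computed normal at $p'$ has inner product at least $\frac12$ with $u$. Since $u\cdot(q'-q)\le0$, the computed inequality gives

$$\tau/2\le u'\cdot(q'-q)+O(\xi)\le(u'-u)\cdot(q'-q)+O(\xi)=O(\xi).$$

Thus $Q'\subset Q+O(\xi)B\subset(1+O(\xi))Q$. □

**5.3 Theorem.** Fix $w\ge2$ and $\beta>0$, and let $\varepsilon:=N^{-\beta}$. An LP machine, making only calls of width $w$, computes a $(1+\varepsilon)$-bound for regular systems of width $w$ in time

$$\tilde O\big(N\min\{N,\varepsilon^{-(w-2)/2}\}\big).$$

By [7], the calls can be carried out within the same expected number of arithmetic operations.

*Proof.* Since $\rho(X)\ge1/(2U)$, small additive errors give small relative errors. So $2n$ calls achieve $\tilde O(N^2)$.

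For the other bound, add the inequalities $|x_i|\le U$. Put $D:=w-1$ and $\xi:=\varepsilon/(C\log2n)$ for a large constant $C$, and let $\Lambda$ be as in Lemma 5.2. We proceed recursively. For a system $Y$ with at most $4D+\Lambda$ variables, find a $(1+\xi)$-bound by two calls per variable.

For a larger system, let $Q$ be the projection of $Y$ on its middle $D$ variables. Calls on $Y$ provide the oracle for $Q$. Compute $Q'$ by Lemma 5.2 and intersect it with $[-U,U]^D$. No inequality involves variables on both sides of the middle block. Define $Y_1$ on the left and middle variables by $Q'$ together with the inequalities that involve a left variable. Define $Y_2$ symmetrically. Return the larger of the bounds computed for $Y_1$ and $Y_2$.

We claim that

(5.4) $$\rho(Y)\le\max\{\rho(Y_1),\rho(Y_2)\}\le(1+O(\xi))\rho(Y).$$

The first inequality holds because each $Y_i$ contains the corresponding projection of $Y$. For the second, let $1+\xi'$ be the factor in (5.3). Let $\hat o$ be the left and middle part of a point of $Y$ whose middle part is $o$. For $x\in Y_1$, the point

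$$x':=\hat o+(x-\hat o)/(1+\xi')$$

satisfies the left inequalities and has its middle part in $Q$. It extends to a point of $Y$ by borrowing the right part of any point of $Y$ with that middle part. Hence $x=(1+\xi')x'-\xi'\hat o$ has norm at most $(1+2\xi')\rho(Y)$. The same holds for $Y_2$. The recursion has depth $O(\log2n)$, so for large $C$, (5.4) shows that the result is a $(1+\varepsilon)$-bound.

Every system in the recursion lies in the cube of radius $U$, contains a projection of $X$, and has data of $O(\log(U/\xi))$ bits. It is therefore $(U/\xi)^{O(1)}$-regular.

The number of variables minus $D$ is additive under a split, so each level below the root has $O(n/\Lambda)$ systems. Each carries at most two added sets $Q'$, one at either end. Each original inequality occurs at most once on a level. Thus the systems of one level have total size $O(N)$. Each is called $\tilde O(\Lambda)$ times, for a total cost of $\tilde O(N\Lambda)=\tilde O(N\varepsilon^{-(w-2)/2})$. □
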